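# On the price of universality in inductive inference from good examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds, Kinber and Wiehagen proved that every behaviorally correct identifiable class of recursive functions is finitely identifiable from good examples, in a numbering built for that class. They asked how close such numberings can come to Gödel numberings. We show that in general they cannot even be universal. Every numbering in which the almost self-describing functions are finitely identifiable from good examples omits a function of finite support. In a numbering containing all recursive functions, no constant bound on the number of mind changes suffices for this class. On the other hand, any recursive, nondecreasing and unbounded bound in terms of the sample size suffices in a suitable universal numbering.

We characterize the classes that are finitely identifiable from good examples in some universal numbering. We also show that every degree recursively enumerable in and above $\mathbf 0'$ is, for some class, the least degree of a translation from a Gödel numbering into such a numbering. For the functions of finite support this degree is $\mathbf 0''$.

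## 1. Introduction

In inference from good examples (gex-inference), a teacher computes finitely many input/output examples from a program of a recursive function $f$. A strategy has to find a program of $f$ from any finite part of $f$ that includes these examples. Both programs belong to a numbering $\psi$, and the choice of $\psi$ matters. Freivalds, Kinber and Wiehagen [5, 6] showed that specially built numberings make the model very powerful, whereas Gödel numberings fail on quite simple classes. At the end of [6] they ask how much of the convenience of a Gödel numbering can be retained without losing this power.

We study two basic forms of convenience: every partial recursive function should have a program, and ordinary programs should be translatable into the numbering with a weak oracle. Our main results (Theorems 3.4 and 4.1) show that already the first can be impossible, unless the number of mind changes is unbounded. Theorems 3.1 and 4.4 concern the cost of the second.

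We use the following notation. $P$ and $R$ are the sets of partial recursive and of recursive functions on $N=\{0,1,\dots\}$. A numbering is a partial recursive function $\psi$ of two arguments, and $P_\psi=\{\psi_i\mid i\in N\}$. It is *universal* iff $P_\psi=P$. We fix a Gödel numbering $\varphi$ and write $\min(f)$ for the least $\varphi$-index of $f$. The halting problem is $K$, and its jump is $K'$. For standard recursion theory see [14].

Finite objects are given to algorithms by canonical codes. A string $\sigma$ of natural numbers is identified with a function on $\{0,\dots,|\sigma|-1\}$. We write $f[n]$ for $(f(0),\dots,f(n-1))$, and $\operatorname{init}(\delta)$ for the longest string contained in the finite function $\delta$.

**Definition 1.1** (cf. [1, 4, 7]). Let $U\subseteq R$ and $a\in N$.

1. $U\in\mathrm{BC}$ iff there is $M\in P$ such that $\varphi_{M(f[n])}=f$ for every $f\in U$ and almost all $n$.
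2. $U\in\mathrm{LIM}^a$ iff there is $M\in R$ such that, for every $f\in U$, the sequence $M(f[n])$ converges to some $j$ for which $\varphi_j$ is undefined or different from $f$ on at most $a$ arguments. Allowing any finite number of such anomalies gives $\mathrm{LIM}^*$.

**Definition 1.2** (Freivalds, Kinber and Wiehagen [6]). Let $U\subseteq R\cap P_\psi$. A *teacher* for $U$ is a partial recursive mapping $ex$ such that $ex(i)$ is defined and is a finite subfunction of $\psi_i$ whenever $\psi_i\in U$. A finite function $\delta$ is *sufficient* for $f\in U$ iff $ex(i)\subseteq\delta\subset f$ for some $i$ with $\psi_i=f$.

1. $U\in\text{GEX-FIN}_\psi$ iff there are a teacher and a partial recursive strategy $S$ such that $\psi_{S(\delta)}=f$ whenever $\delta$ is sufficient for $f\in U$.
2. $U\in\text{GEX-LIM}_\psi$ iff there are a teacher and a partial recursive strategy $S$ such that, whenever $\delta$ is sufficient for $f\in U$, the value $S(\delta,t)$ is one and the same $\psi$-index of $f$ for almost all $t$.
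3. Let $\operatorname{mc}_S(\delta)$ be the number of changes in the sequence of defined values among $S(\delta,0),S(\delta,1),\dots$. Then $U\in\text{GEX-LIM}_{m,\psi}$ iff (2) can be achieved with $\operatorname{mc}_S(\delta)\le m$ for all sufficient $\delta$.

Omitting $\psi$ means taking the union over all numberings. All these types are closed under subclasses. We regard a strategy as in (1) as a limit strategy that ignores $t$.

**Theorem 1.3** ([6]). $\text{GEX-FIN}_\varphi\subsetneq\text{GEX-FIN}=\mathrm{BC}$, *and* $R\in\text{GEX-LIM}$.

Our examples come from two familiar classes,
$$FS=\{\sigma0^\infty\mid\sigma\text{ a string}\},$$
$$AS=\{f\in R\mid \varphi_{f(0)}\subseteq f\text{ and }\varphi_{f(0)}\text{ has cofinite domain}\}.$$
The first consists of the functions of finite support. The second is the class of almost self-describing functions of Case and Smith [4], with only undefined values allowed as anomalies. Clearly, $FS\in\mathrm{LIM}^0$ and $AS\in\mathrm{LIM}^*$. A function $f\in R$ is *self-describing* iff $\varphi_{f(0)}=f$.

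The closest earlier lower bound is the proper inclusion in Theorem 1.3. Its proof applies the recursion theorem inside the numbering used for teaching, and this is not available in an arbitrary universal numbering. Nessel [12] showed that some enumerable classes have no examples that serve in all suitable hypothesis spaces at once. In our lower bounds the examples may depend on the numbering. Good examples for languages, including the influence of the hypothesis space, are studied in [8, 10]. For learning from all examples, universal numberings and limit recursive translations are investigated by Case, Jain and Suraj [3] and by Jain and Stephan [9]. For a general survey see [15].

## 2. Translations and deadlines – the approach

We measure the distance from a Gödel numbering by the oracle needed to translate programs.

**Definition 2.1** (cf. [9] for $A=K$). A numbering $\psi$ is *$A$-acceptable* iff there is a total $A$-recursive function $c$ with $\psi_{c(p)}=\varphi_p$ for all $p$.

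The $\emptyset$-acceptable numberings are the Gödel numberings. Since the relation $\psi_i=\varphi_p$ is $\Pi_2$, the $K'$-acceptable numberings are exactly the universal ones.

**Definition 2.2.** A total function $b$ is a *deadline* for $M\in P$ on $U\subseteq R$ iff
$$\varphi_{M(\varphi_p[n])}=\varphi_p\qquad\text{whenever }\varphi_p\in U\text{ and }n\ge b(p).$$
For a strategy $M$ of two arguments, replace $M(\varphi_p[n])$ by $\lim_tM(\varphi_p[n],t)$.

A total function $b$ is a *$\Sigma_2$-bound* iff the relation $n<b(p)$ is $\Sigma_2$.

**Lemma 2.3.** *Every total $K$-recursive function is a $\Sigma_2$-bound. Every $\Sigma_2$-bound is $K'$-recursive. Every total $K'$-recursive function is majorized by a $\Sigma_2$-bound.*

**Proof.** The first two assertions follow from Post's theorem. For the third, the limit lemma represents the function as $\lim_s g(p,s)$ with $g$ total and $K$-recursive. Take $b(p)=\max_s g(p,s)$. □

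The next lemma turns deadlines into numberings. A program is paired with a sample size, and the pair is made non-total if that size is too small. Making unwanted indices non-total is also the device of [6, Lemma 3.4]. The new point is to do this without losing any function.

**Lemma 2.4.** *Let $b$ be a $\Sigma_2$-bound majorized by a total $A$-recursive function. There is an $A$-acceptable numbering $\psi$ with the following properties.*

1. *If $b$ is a deadline for $M\in P$ on $U$, then $U\in\text{GEX-FIN}_\psi$.*
2. *If $b$ is a deadline for a two-argument strategy $M$ on $U$, then $U\in\text{GEX-LIM}_\psi$ by a strategy $S$ with $\operatorname{mc}_S(\delta)=\operatorname{mc}_M(\operatorname{init}(\delta))$.*

**Proof.** Consider the predicate
$$V(p,n)\iff\exists q\le n\ [\varphi_q=\varphi_p\text{ and }b(q)\le n].$$
It is $\Pi_2$, so it has the form $\forall x\,\exists y\,Q(p,n,x,y)$ with $Q$ recursive. Define
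$$\psi_{\langle p,n\rangle}(x)=\begin{cases}\varphi_p(x)&\text{if }\exists y\,Q(p,n,x,y),\\ \text{undefined}&\text{otherwise.}\end{cases}$$
If $V(p,n)$ holds, then $\psi_{\langle p,n\rangle}=\varphi_p$. Otherwise $\psi_{\langle p,n\rangle}$ is not total. If $g\ge b$ is $A$-recursive, then $c(p)=\langle p,\max\{p,g(p)\}\rangle$ shows that $\psi$ is $A$-acceptable.

For (1), put $ex(\langle p,n\rangle)=\varphi_p[n]$ and $S(\delta)=\langle M(\sigma),|\sigma|\rangle$, where $\sigma=\operatorname{init}(\delta)$. Suppose that $\psi_{\langle p,n\rangle}=f\in U$ and $f[n]\subseteq\delta\subset f$. Then $\varphi_p=f$, and $V(p,n)$ holds with some witness $q$. Since $|\sigma|\ge n\ge b(q)$, we have $\varphi_{M(\sigma)}=f$. The same $q$ therefore witnesses $V(M(\sigma),|\sigma|)$, and so $\psi_{S(\delta)}=f$.

For (2), put $S(\delta,t)=\langle M(\sigma,t),|\sigma|\rangle$ and apply the same argument to the limit. □

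For lower bounds we retain only a strategy's predictions of the next value. This passage from identification to prediction goes back to Podnieks [13].

**Lemma 2.5.** *Let $U\in\text{GEX-LIM}_\psi$ by $ex$ and $S$. There are a nondecreasing total $K$-recursive function $\ell$ and uniformly r.e. sets $L(\sigma)$ such that*

1. *$\operatorname{card}L(\sigma)\le\operatorname{mc}_S(\sigma)+1$ for every string $\sigma$,*
2. *if $f\in U$ has a $\psi$-index at most $i$ and $n\ge\ell(i)$, then $f[n]$ is sufficient for $f$ and $f(n)\in L(f[n])$.*

**Proof.** Let $\ell(i)$ be the least number exceeding all arguments that occur in those $ex(j)$, $j\le i$, which are defined. Let $L(\sigma)$ consist of all defined values $\psi_{S(\sigma,t)}(|\sigma|)$, $t\in N$. Each hypothesis contributes at most one value, and on a sufficient sample the final hypothesis contributes the correct one. □

**Lemma 2.6.** *Let $C$ be $R$ or $FS$, and let $C\subseteq P_\psi$. There is a total $K'$-recursive function $d$ such that $\psi_{d(p)}=\varphi_p$ whenever $\varphi_p\in C$.*

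**Proof.** Totality is $\Pi_2$, and having only finitely many nonzero values is $\Sigma_2$. Hence $K'$ decides whether $\varphi_p\in C$. If so, use $K'$ to search for a $\psi$-index of $\varphi_p$. Otherwise put $d(p)=0$. □

## 3. Finite gex-inference

We begin by characterizing the power of $A$-acceptable numberings for oracles above $K$.

**Theorem 3.1.** *Let $K\le_TA$ and $U\subseteq R$. The following are equivalent.*

1. *$U\in\text{GEX-FIN}_\psi$ for some $A$-acceptable numbering $\psi$.*
2. *Some $M\in P$ has a deadline on $U$ which is a $\Sigma_2$-bound and is majorized by a total $A$-recursive function.*

**Proof.** By Lemma 2.4, (2) implies (1). Assume (1), with strategy $S$ and translation $c$, and take $\ell$ from Lemma 2.5. Let $M(\sigma)$ be a $\varphi$-index of $\psi_{S(\sigma)}$, computed from $S(\sigma)$. Let $\mu(p)$ be the least $\psi$-index of $\varphi_p$.

Then $b=\ell\circ\mu$ is a deadline for $M$ on $U$. It is majorized by the $A$-recursive function $\ell\circ c$. Finally,
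$$n<b(p)\iff\exists i\,[\,n<\ell(i)\text{ and }\forall j<i\ \psi_j\ne\varphi_p\,],$$
which is a $\Sigma_2$ condition. □

**Corollary 3.2.** *For $U\subseteq R$ the following are equivalent.*

1. *$U\in\text{GEX-FIN}_\psi$ for some universal $\psi$.*
2. *$U\in\text{GEX-FIN}_\psi$ for some $\psi$ with $R\subseteq P_\psi$.*
3. *Some $M\in P$ has a total $K'$-recursive deadline on $U$.*

**Proof.** Clearly (1) implies (2). Given (2), take $M$ and $\ell$ as above and $d$ from Lemma 2.6. Then $\ell\circ d$ is a deadline as in (3). Lemmas 2.3 and 2.4, with $A=K'$, lead from (3) to (1). □

In particular, a bounded number of anomalies is no obstacle to universality.

**Corollary 3.3.** *If $a\in N$ and $U\in\mathrm{LIM}^a$, then $U\in\text{GEX-FIN}_\psi$ for some universal $\psi$.*

**Proof.** Let $U\in\mathrm{LIM}^a$ by $M$. Let $M'(\sigma)$ be an index of the function that equals $\sigma$ below $|\sigma|$ and $\varphi_{M(\sigma)}$ elsewhere.

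Given $p$, use $K'$ to test whether $\varphi_p$ is total and then whether $M$ converges on it. If so, find the limit $j$ and a point $n_0$ from which on $M$ outputs $j$. The set $F$ of anomalies of $\varphi_j$ with respect to $\varphi_p$ is uniformly $K$-recursive. Thus $K'$ can test whether $\operatorname{card}F\le a$ and, if so, list $F$. Put $b(p)=1+\max(F\cup\{n_0\})$ if all tests succeed, and $b(p)=0$ otherwise. This is a deadline for $M'$ on $U$. □

Our first main result shows that $a$ cannot be replaced by $*$. Hence the equality $\text{GEX-FIN}=\mathrm{BC}$ cannot be attained with universal numberings, nor even with numberings that contain all primitive recursive functions.

**Theorem 3.4.** *$AS\in\text{GEX-FIN}$. However, $AS\notin\text{GEX-FIN}_\psi$ for every numbering $\psi$ with $FS\subseteq P_\psi$.*

This should be compared with the non-union theorems [1, 2], by which the self-describing functions cannot be identified together with $FS$. Here the strategy is not asked to identify $FS$. It fails as soon as the members of $FS$ merely have programs.

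**Proof.** For a nonempty string $\sigma$, let $\theta_\sigma$ equal $\sigma$ below $|\sigma|$ and $\varphi_{\sigma(0)}$ elsewhere. Then $AS\subseteq P_\theta$. If $\theta_\sigma=f$ is total, then every longer initial segment of $f$ is also a $\theta$-index of $f$. Hence $AS\in\text{GEX-FIN}_\theta$ by $ex(\sigma)=\sigma$ and $S(\delta)=\operatorname{init}(\delta)$.

The lower bound rests on three lemmas, which we state in the generality needed in Section 4. The first is the usual movable marker argument for the $\Sigma_3$-completeness of cofiniteness (cf. [14]).

**Lemma 3.5.** *For every $\Sigma_2$-bound $b$ there are uniformly r.e. sets $C_p$ such that each $C_p$ is cofinite and omits some number $j\ge b(p)$.*

**Proof.** The relation $b(p)<y$ is $\Pi_2$. Choose a recursive predicate $Q(p,y,s)$ which holds for infinitely many $s$ iff $b(p)<y$. At stage $s$, let $x_0<x_1<\cdots$ be the numbers not yet in $C_p$. If $Q(p,y,s)$ holds for some $y\le s$, choose the least such $y$ and enumerate $x_y,\dots,x_s$.

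After some stage no $y\le b(p)$ is chosen. From then on $x_0,\dots,x_{b(p)}$ stay outside $C_p$, and $x_{b(p)}\ge b(p)$. Moreover, $y=b(p)+1$ is chosen infinitely often. Since $x_s\ge s$, every number above $x_{b(p)}$ enters $C_p$. □

For the next two lemmas fix a $\Sigma_2$-bound $b$ and uniformly r.e. sets $L(\sigma)$. We say that $f\in R$ *escapes* iff there are $p$ and $n\ge b(p)$ with $\varphi_p=f$ and $f(n)\notin L(f[n])$.

The following algorithm tries to extract $k$ different predictions at an argument where it has not yet committed itself to a value. If it fails, it leaves only finitely many arguments open and yields an escaping function.

**Lemma 3.6.** *There is an algorithm $D$ which, on input $(k,\sigma)$, enumerates the graph of a partial function $\alpha$ whose arguments are all at least $|\sigma|$, and which has the following properties.*

1. *If $D(k,\sigma)$ halts, it returns a string $\tau$ and a number $n$ such that*
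$$\sigma\cup\alpha\subseteq\tau,\qquad |\sigma|\le n<|\tau|,\qquad n\notin\operatorname{dom}\alpha,\qquad\{0,\dots,k-1\}\subseteq L(\tau[n]).$$
2. *If $D(k,\sigma)$ does not halt, then $\operatorname{dom}\alpha$ is cofinite and $\sigma\cup\alpha\subseteq f$ for some escaping $f\in R$. For $k=1$ one can take $f=\sigma0^\infty$.*

**Proof.** $D(0,\sigma)$ enumerates nothing and returns $(\sigma0,|\sigma|)$. We construct a program for $D(k+1,\cdot)$ effectively from $k$ and a program for $D(k,\cdot)$, and verify (1) and (2) by induction.

Put $\sigma_0=\sigma$. If $\sigma_j$ is defined, let $\alpha_j$ be the function enumerated by $D(k,\sigma_j)$. If this computation returns $(\tau_j,n_j)$, let $\sigma_{j+1}$ be $\tau_j$ with the value at $n_j$ replaced by $k$. By (1), we then have
$$\sigma_j\cup\alpha_j\subseteq\sigma_{j+1},\qquad j\le|\sigma_j|\le n_j<|\sigma_{j+1}|,\qquad\{0,\dots,k-1\}\subseteq L(\sigma_{j+1}[n_j]).$$
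The union $g$ of all defined $\sigma_j$ is partial recursive. Compute a $\varphi$-index $p$ of $g$ from $k$, $\sigma$ and the program for $D(k,\cdot)$. No self-reference is involved, since $g$ does not depend on $D(k+1,\cdot)$.

Now $D(k+1,\sigma)$ dovetails three tasks, with $C_p$ as in Lemma 3.5.

- **(a)** Simulate $D(k,\sigma_0),D(k,\sigma_1),\dots$ one after another, copying each $\alpha_j$ into $\alpha$. When $D(k,\sigma_j)$ has halted, add to $\alpha$ all pairs $(x,\sigma_{j+1}(x))$ with $|\sigma_j|\le x<|\sigma_{j+1}|$ and $x\ne n_j$.
- **(b)** Whenever $n_j$ has been returned and $j$ has appeared in $C_p$, add $(n_j,k)$ to $\alpha$.
- **(c)** Whenever $n_j$ has been returned and $k$ has appeared in $L(\sigma_{j+1}[n_j])$, test whether $n_j$ is still outside $\operatorname{dom}\alpha$. If so, stop all tasks and return $(\tau,n_j)$, where $\tau$ is a string extending $\sigma_{j+1}\cup\alpha$.

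At every moment $\alpha\subseteq\sigma_J\cup\alpha_J$, where $\sigma_J$ is the last string defined so far. Hence $\alpha$ is a function, and the string required in (c) exists. Property (1) for $k+1$ follows from the displayed relations and the test in (c).

Suppose that $D(k+1,\sigma)$ does not halt. There are two cases.

*Case 1: some $D(k,\sigma_J)$ does not halt.* Then $\alpha$ contains $\alpha_J$, which has cofinite domain. By induction, some escaping function contains $\sigma_J\cup\alpha_J$, and hence $\sigma\cup\alpha$.

*Case 2: all $D(k,\sigma_j)$ halt.* Then $g=\varphi_p$ is total and contains $\sigma\cup\alpha$. The arguments $x\ge|\sigma|$ outside $\operatorname{dom}\alpha$ are exactly the $n_j$ with $j\notin C_p$, so there are finitely many. Choose $j\notin C_p$ with $j\ge b(p)$. Since $n_j$ never enters $\operatorname{dom}\alpha$ and (c) never stops the algorithm, $k\notin L(g[n_j])$. But $g(n_j)=k$ and $n_j\ge j\ge b(p)$. Thus $g$ escapes.

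In the construction of $D(1,\sigma)$, Case 1 cannot occur and $g=\sigma0^\infty$. This completes the proof of (2). □

**Lemma 3.7.** *For every $\kappa\in R$, at least one of the following holds.*

1. *Some $f\in AS$ escapes. If $\kappa$ is constantly $1$, this $f$ also belongs to $FS$.*
2. *There are a self-describing function $h$ and numbers $n_0<n_1<\cdots$ such that, for all $r$,*
$$h(n_r)=\kappa(r)\quad\text{and}\quad\{0,\dots,\kappa(r)-1\}\subseteq L(h[n_r]).$$

**Proof.** By the recursion theorem for $\varphi$, there is an $e$ such that the graph of $\varphi_e$ is enumerated as follows. Begin with the one-term string $\rho_0=(e)$. At the start of round $r$, the part enumerated so far is a string $\rho_r$. Run $D(\kappa(r),\rho_r)$ and copy its function $\alpha$ into $\varphi_e$. If it returns $(\tau,n_r)$, let $\rho_{r+1}$ be $\tau$ with the value at $n_r$ replaced by $\kappa(r)$. By Lemma 3.6(1), this string extends everything enumerated so far. Enumerate it and start round $r+1$.

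If round $r$ never ends, then $\varphi_e=\rho_r\cup\alpha$ has cofinite domain. The escaping function $f$ of Lemma 3.6(2) extends $\varphi_e$ and satisfies $f(0)=e$, so (1) holds. If all rounds end, then (2) holds with $h=\varphi_e$. □

**Proof of Theorem 3.4** (*continued*). Assume that $FS\subseteq P_\psi$ and $AS\in\text{GEX-FIN}_\psi$. Take $\ell$ and $L$ from Lemma 2.5. Every $L(\sigma)$ has at most one element. Take $d$ from Lemma 2.6 with $C=FS$, and let $b$ be a $\Sigma_2$-bound majorizing $\ell\circ d$.

By Lemma 2.5(2), no member of $AS\cap FS$ escapes. Hence alternative (2) of Lemma 3.7 holds for the constant function $\kappa=1$. The resulting $h$ belongs to $AS$ and so has a $\psi$-index. Therefore $h(n)\in L(h[n])$ for almost all $n$. For large $r$ we obtain $\{0,1\}\subseteq L(h[n_r])$, a contradiction. □

## 4. Limit gex-inference

If the numbering contains all recursive functions, a bounded number of mind changes does not remove the obstacle. This remains true when the bound may depend arbitrarily on the function to be identified.

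**Theorem 4.1.** *Let $AS\in\text{GEX-LIM}_\psi$ by a strategy $S$. Suppose that $R\subseteq P_\psi$ or, more generally, that there is a total $K'$-recursive function $d$ such that each $\varphi_p\in AS$ has a $\psi$-index at most $d(p)$. Then there is a self-describing function $h$ such that $\operatorname{mc}_S$ is unbounded on the initial segments of $h$ that are sufficient for $h$.*

*In particular, $AS\notin\text{GEX-LIM}_{m,\psi}$ for all $m$ and all $\psi$ with $R\subseteq P_\psi$.*

**Proof.** By Lemma 2.6, the first assumption implies the second. Take $\ell$ and $L$ from Lemma 2.5, and let $b$ be a $\Sigma_2$-bound majorizing $\ell\circ d$. No member of $AS$ escapes. Lemma 3.7 with $\kappa(r)=r$ thus gives a self-describing $h$ and numbers $n_0<n_1<\cdots$ with $\operatorname{card}L(h[n_r])\ge r$. Hence $\operatorname{mc}_S(h[n_r])\ge r-1$, and $h[n_r]$ is sufficient for $h$ when $r$ is large. □

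Thus, in any numbering that serves $AS$ with boundedly many mind changes, no total $K'$-recursive function bounds the least indices of the members of $AS$ in terms of their Gödel numbers. For related phenomena of program size in restricted languages see Meyer [11].

**Remark.** The lower bounds of Theorems 3.4 and 4.1 also hold for partial $K$-recursive teachers. The function $\ell$ is then $K'$-recursive, which is enough for both proofs. They fail for partial $K'$-recursive teachers, even in $\varphi$. Indeed, let $U\in\mathrm{BC}$ by $M$ and $\varphi_p\in U$. The statement that $M$ is correct on $\varphi_p[n']$ for all $n'\ge n$ is $\Pi_2$, so such a teacher can find a suitable $n$ and present $\varphi_p[n]$.

The number of mind changes in Theorem 4.1 cannot be forced to grow at any prescribed recursive rate. We show this by a quantitative counterpart of a result from [5], quoted in [6], that $R$ is limit identifiable in $\varphi$ from limit computable good examples. The proof uses the well-known amalgamation of programs (cf. [4]).

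**Theorem 4.2.** *Let $u\in R$ be nondecreasing and unbounded. There is a $K$-acceptable numbering $\psi$ such that $R\in\text{GEX-LIM}_\psi$ by a strategy $S$ with $\operatorname{mc}_S(\delta)\le u(\operatorname{card}\delta)$ for all $\delta$.*

**Proof.** Say that two partial functions *conflict* at $x$ iff both are defined at $x$ and their values differ. Put $I(\sigma,j)=\{i\le j\mid\sigma\subseteq\varphi_i\}$. Let $\operatorname{am}(\sigma,j)$ be a $\varphi$-program which, on input $x$, searches for an $i\in I(\sigma,j)$ with $\varphi_i(x)$ defined and returns the first value found.

Let $j_t$ be the largest $j\le u(|\sigma|)$ for which no conflict among the programs in $I(\sigma,j)$ is discovered within $t$ steps. It exists, since $j=0$ always qualifies. Put $M(\sigma,t)=\operatorname{am}(\sigma,j_t)$. The sequence $j_t$ is nonincreasing, so $\operatorname{mc}_M(\sigma)\le u(|\sigma|)$. Its limit $j^*$ is the largest $j\le u(|\sigma|)$ for which $I(\sigma,j)$ is free of conflicts.

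Let $b(p)$ be the least $n$ such that $u(n)\ge p$ and every $\varphi_i$, $i\le p$, that conflicts with $\varphi_p$ does so below $n$. This function is total and $K$-recursive.

Let $f=\varphi_p\in R$ and $\sigma=f[n]$ with $n\ge b(p)$. All programs in $I(\sigma,p)$ compute subfunctions of $f$, so $j^*\ge p$. Hence $I(\sigma,j^*)$ contains $p$ and is free of conflicts. It follows that $\operatorname{am}(\sigma,j^*)$ computes $f$. Thus $b$ is a deadline for $M$ on $R$. Apply Lemma 2.4(2), noting that $|\operatorname{init}(\delta)|\le\operatorname{card}\delta$. □

The oracle $K$ cannot be weakened. This follows from a variant of the accumulation point argument of [6, Theorem 3.6]. Let
$$U_0=\{0^\infty\}\cup\{0^s10^\infty\mid s\in N\}.$$

**Proposition 4.3.** *If $\psi$ is $A$-acceptable and $U_0\in\text{GEX-LIM}_\psi$, then $K\le_TA$.*

**Proof.** Let $c$ be the translation and $ex$ the teacher. Fix $n$ such that $0^n$ is sufficient for $0^\infty$. Compute $p(x)$ such that $\varphi_{p(x)}=0^{n+s}10^\infty$ if $x$ enters $K$ at step $s$, and $\varphi_{p(x)}=0^\infty$ if $x\notin K$. The finite function $\delta_x=ex(c(p(x)))$ is always defined and can be computed with oracle $A$.

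If $x\notin K$, all values of $\delta_x$ are zero. If $x\in K$, some value is nonzero, since otherwise $\delta_x\cup0^n$ would be sufficient for two different functions. This decides $K$. □

In particular, $R$ is not limit identifiable from good examples in any Gödel numbering. This answers another question from [6, Section 5].

Our last theorem shows that, with bounded mind changes, every degree r.e. in and above $\mathbf 0'$ occurs as the exact cost of translation.

**Theorem 4.4.** *For every $\Sigma_2$ set $X$ there is a class $U_X\subseteq FS$ such that, for every oracle $A$, the following are equivalent.*

1. *$X\oplus K\le_TA$.*
2. *$U_X\in\text{GEX-FIN}_\psi$ for some $A$-acceptable $\psi$.*
3. *$U_X\in\text{GEX-LIM}_{m,\psi}$ for some $m$ and some $A$-acceptable $\psi$.*

**Proof.** Choose uniformly r.e. sets $Y_x$ such that $x\in X$ iff $Y_x$ is finite. We may assume that at most one element enters $Y_x$ at each step. Define
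$$\beta(p)=\max\bigl(\{p\}\cup\{\operatorname{card}Y_x\mid x\le p,\ x\in X\}\bigr),$$
$$B(n)=\max\bigl(\{0\}\cup\{\varphi_e(\langle x,y,z\rangle)\mid e,x,y,z\le n\text{ and the value is defined}\}\bigr),$$
and put $\gamma=B\circ\beta$. All three functions are nondecreasing. Moreover, $B\le_TK$ and $\gamma\le_TX\oplus K$. The relation $k\le\beta(p)$ is $\Sigma_2$, and
$$n<\gamma(p)\iff\exists k\,[\,k\le\beta(p)\text{ and }n<B(k)\,].$$
So $\gamma$ is a $\Sigma_2$-bound. Let
$$U_X=U_0\cup\{f\in R\mid f(n)=0\text{ for all }n\ge\gamma(\min(f))\}.$$

(1) ⇒ (2). Let $M(\sigma)$ be an index of $\sigma0^\infty$. Let $\nu(p)$ be one more than the least argument at which $\varphi_p$ has a nonzero value, and $0$ if there is none. Then $\nu\le_TK$. The function $\max\{\gamma,\nu\}$ is an $A$-recursive $\Sigma_2$-bound, and it is a deadline for $M$ on $U_X$ because $\gamma$ is nondecreasing. Apply Lemma 2.4.

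(2) ⇒ (3) is immediate.

(3) ⇒ (1). Proposition 4.3 gives $K\le_TA$. Let $c$ be the translation, and take $\ell$ and $L$ from Lemma 2.5. Then $g=\ell\circ c$ is total and $A$-recursive. Stop the enumeration of each $L(\sigma)$ after $m+1$ elements. This changes nothing on sufficient samples, so
$$\varphi_p(n)\in L(\varphi_p[n])\qquad\text{whenever }\varphi_p\in U_X\text{ and }n\ge g(p).\tag{$*$}$$

Let $k(\sigma)=\max\{\operatorname{card}L(\tau)\mid\tau\supseteq\sigma\}$, and fix a string $\rho$ for which $k=k(\rho)$ is least. Then $k(\sigma)=k$ for all $\sigma\supseteq\rho$. Given such a $\sigma$, we can therefore search effectively for a string $\tau\supseteq\sigma$ and $k$ distinct elements of $L(\tau)$. These are all of its elements. Put $\sigma^+=\tau v$, where $v$ is the least number outside $L(\tau)$.

For $x,y\in N$ define
$$\sigma_0=\rho y,\qquad\sigma_{s+1}=\begin{cases}\sigma_s^+&\text{if an element enters }Y_x\text{ at step }s,\\ \sigma_s0&\text{otherwise.}\end{cases}$$
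The union $f_{x,y}$ of these strings is recursive, and an index $p(x,y)$ of it can be computed. Fix $e$ such that $\varphi_e(\langle x,y,z\rangle)=|\sigma_s|$, where $s$ is least such that $z$ elements enter $Y_x$ before step $s$.

Let $x\in X$ and $x\ge e$. For each $y\le x$, the function $f_{x,y}$ vanishes from the argument
$$\varphi_e(\langle x,y,\operatorname{card}Y_x\rangle)\le B(\beta(x))=\gamma(x)$$
onwards. The $x+1$ functions $f_{x,0},\dots,f_{x,x}$ are distinct, so $\min(f_{x,y})\ge x$ for some $y\le x$. This $f_{x,y}$ belongs to $U_X$. If an element enters $Y_x$ at step $s$, then $n=|\sigma_{s+1}|-1$ satisfies $n>s$ and $f_{x,y}(n)\notin L(f_{x,y}[n])$. By $(*)$, it follows that $s<g(p(x,y))$.

Put $H(x)=\max_{y\le x}g(p(x,y))$. For $x\ge e$ we conclude that
$$x\in X\iff\text{no element enters }Y_x\text{ at a step }s\ge H(x),$$
the implication from right to left being trivial. Since $H\le_TA$ and $K\le_TA$, this gives $X\le_TA$. □

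**Corollary 4.5.** *$FS\in\text{GEX-FIN}_\psi$ for some $A$-acceptable $\psi$ iff $K'\le_TA$. The same holds for $\text{GEX-LIM}_{m,\psi}$, for every $m$.*

**Proof.** Necessity follows from Theorem 4.4, since $U_{K'}\subseteq FS$. Sufficiency follows from Corollary 3.3, since universal numberings are $K'$-acceptable. □

## 5. Conclusions

The nonstandard numberings in the theorem $\text{GEX-FIN}=\mathrm{BC}$ cannot in general be replaced by universal ones. The table gives the least degree of an oracle $A$ for which a class is identifiable from good examples in some $A$-acceptable numbering. Here $U_X$ is the class of Theorem 4.4 for a $\Sigma_2$ set $X$.

| Class | Finitely, or with a constant bound on mind changes | In the limit |
|---|---|---|
| $U_0$ | $\mathbf 0'$ | $\mathbf 0'$ |
| $U_X$ | $\deg(X\oplus K)$ | $\mathbf 0'$ |
| $FS$ | $\mathbf 0''$ | $\mathbf 0'$ |
| $AS$ | no oracle suffices | $\mathbf 0'$ suffices (minimality not claimed) |

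All four classes are finitely identifiable from good examples when the numbering is unrestricted.

Two questions remain. First, suppose that a class has a least degree of translation for finite gex-inference, and that this degree is above $\mathbf 0'$. Must it be r.e. in $\mathbf 0'$? If so, Theorem 4.4 describes all such degrees. Second, Theorem 3.1 needs the oracle $K$ to decide where the teacher halts. It would be interesting to have a corresponding characterization for oracles that do not compute $K$.
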